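# The Value of Template Selection in Regression with Symmetrized Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The batch regression algorithms of Dekel, Shalev-Shwartz and Singer search a family of update templates on every round. We ask how many rounds this search saves over repeating one template that is fixed before the targets are seen. For the additive update with realizable targets, we answer the question up to absolute constants over a wide range of accuracies. Let $k$ and $k'$ be the amounts by which the numbers of base regressors and of examples exceed the rank of the data. For the symmetric exponential loss, the search saves a factor of $O(\log(k+2)\log(k'+2))$, however large the targets are. For the $\varepsilon$-insensitive logistic loss, reducing the loss from $\Delta$ to $\delta$, it saves a factor of $O\big(\log(k+2)\,(1+\Delta e^{-\varepsilon}/\log(1/\delta))\big)$. Both bounds are attained. The proofs combine two-sided bounds on the number of rounds with Grothendieck inequalities for subspaces of small codimension. Near the optimum we also treat noise, regularization and the log-additive update, and there the largest possible gain in rate is $(2+o(1))\ln k$.

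## 1. Introduction

Consider a training set of $m$ instances $\mathbf x_i\in\mathbb R^n$ with real targets $y_i$. The instances form the rows of a matrix $X$, whose nonzero columns are the base regressors. A linear regressor $\boldsymbol\lambda$ has discrepancies $u_i=y_i-\boldsymbol\lambda\cdot\mathbf x_i$. By symmetrizing the margin losses of boosting, Dekel et al. (2005) obtained the *log-loss* and the *exp-loss*,

$$L_{\log}(u)=\ln(1+e^{u-\varepsilon})+\ln(1+e^{-u-\varepsilon})-2\ln(1+e^{-\varepsilon}),\qquad L_{\exp}(u)=e^u+e^{-u}.$$

Following Collins et al. (2002), their algorithms receive a family $\mathcal A\subset\mathbb R^n_+$ of *templates*, which are vectors of per-coordinate step sizes. Each round uses the template with the largest guaranteed progress. When each template updates a single coordinate, this search is the weak learner.

Every average of templates in $\mathcal A$ is also a legal template, and applying it costs no more than computing the gradient on which the search is based. This raises our question: *how many rounds does the search save over the best single average, chosen from $X$ alone?*

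In classification, the usual guarantee gains nothing from the search. It is governed by

$$\min_{\mathbf q}\max_{\mathbf a\in\mathcal A}\sum_j a_j\Big(\sum_i q_iy_ix_{i,j}\Big)^2,$$

where $\mathbf q$ ranges over distributions on the examples. The expression is convex in $\mathbf q$ and linear in $\mathbf a$, so by the minimax theorem a single average template, which may depend on the labels, has the same guarantee. Symmetrization breaks this argument. Discrepancies may take either sign, so the possible gradients form a symmetric set whose convex hull contains zero.

We show that the answer for regression depends sharply on the loss. Write

$$k=n-\operatorname{rank}X,\qquad k'=m-\operatorname{rank}X .$$

For the exp-loss, the worst-case number of rounds of the best fixed template exceeds that of the search by a factor of at most $O(\ln(k+2)\ln(k'+2))$. The product of two logarithms is necessary. For an invertible kernel matrix the factor is an absolute constant. For the log-loss, the factor is $O(\ln(k+2))$ until the initial loss reaches about $e^\varepsilon\ln(1/\delta)$, where $\delta$ is the required accuracy. Beyond that point it can grow linearly with the initial loss, up to order $m$.

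The closest earlier work concerns coordinate descent. Nutini et al. (2015) showed that greedy selection can have a rate $n$ times that of uniform sampling. For linear systems, Gower and Richtárik (2015) found the best fixed sampling distribution by semidefinite programming, and Gower et al. (2021) proved that the greedy guarantee is at least as good as that of any fixed distribution. For a quadratic objective, converse inequalities between these one-step guarantees follow by duality from known results. The factor is $\pi/2$ when $k=0$ (Grothendieck, 1953; Nesterov, 1998) and $O(\log n)$ in general (Nemirovski et al., 1999), and we claim no novelty for these two cases. Our results compare entire runs on non-quadratic losses, where both quadratic bounds fail, and they depend on $k$ rather than $n$.

Section 2 recalls the additive update and defines the speed of a template family. Section 3 bounds the number of rounds in terms of speeds. Section 4 proves the main theorem, and Section 5 shows that it is tight. Section 6 treats the neighborhood of the optimum for general targets and both updates. Section 7 lists what remains open.

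## 2. The Additive Update and Its Speed

In this section we set up the problem. Let $V\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ be the row and column spaces of $X$. Their codimensions are $k$ and $k'$. Until Section 6 the targets are *realizable*, meaning that $\mathbf y=X\boldsymbol\lambda^\star$ for some $\boldsymbol\lambda^\star$. This is automatic when $k'=0$. We write $\boldsymbol\theta=\boldsymbol\lambda^\star-\boldsymbol\lambda$, so that $\mathbf u=X\boldsymbol\theta$.

The additive update descends on the total log-loss or, in the case of the exp-loss, on $\ln\sum_i(e^{u_i}+e^{-u_i}+2)$. Let $F$ be this objective minus its minimum. With $z_i=\sinh^2(u_i/2)/s$, the two objectives are

$$F=\sum_i\ln(1+z_i),\quad s=\cosh^2\frac\varepsilon2\quad[\text{log-loss}];\qquad F=\ln\Big(1+\sum_iz_i\Big),\quad s=m\quad[\text{exp-loss}].$$

Both are convex. A template is *admissible* if $\sum_{i,j}a_jx_{i,j}^2\le2$, and $\mathcal A$ is a compact set of admissible templates. The *sequential* family consists of the vectors $2\cdot\mathbf 1_j/\sum_ix_{i,j}^2$, where $\mathbf 1_j$ is the $j$th unit vector.

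> **Initialize:** $\boldsymbol\lambda_0=\mathbf 0$
>
> **For** $t=0,1,\ldots$
>
> $\qquad\mathbf W_t=-\nabla_{\boldsymbol\lambda}F(\boldsymbol\lambda_t)$
>
> $\qquad\mathbf a_t\in\operatorname{argmax}_{\mathbf a\in\mathcal A}\sum_ja_jW_{t,j}^2$
>
> $\qquad\lambda_{t+1,j}=\lambda_{t,j}+a_{t,j}W_{t,j}\quad(1\le j\le n)$

*Figure 1: The additive update of Dekel et al. (2005).*

Let $F_t=F(\boldsymbol\lambda_t)$ and $G_t^2=\sum_ja_{t,j}W_{t,j}^2$. Dekel et al. (2005, Section 3) show that for both losses and every admissible template,

$$F_t-F_{t+1}\ \ge\ G_t^2/2. \tag{1}$$

Define $T_{\mathcal A}$ as the largest number of rounds needed to reach $F\le\delta$, over all realizable targets with $F_0\le\Delta$ and all ways of breaking ties. We write $T_{\mathbf a}$ when $\mathcal A=\{\mathbf a\}$. Throughout, $c$ and $C$ are positive absolute constants whose values may change, $\ell=\ln(1/\delta)$, and

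$$\Delta\ge1,\qquad 5\ln(8s)\le\ell\le20s. \tag{2}$$

Thus $\delta$ ranges from polynomially to exponentially small in $s$. Section 7 shows that some upper limit on $\ell$ is necessary.

Let $\|\mathbf v\|_{\mathcal A}^2=\max_{\mathbf a\in\mathcal A}\sum_ja_jv_j^2$. Given a norm $|\cdot|$ on $V$, define the *speed* of $\mathcal A$ and its *fixed speed* by

$$\sigma(\mathcal A)=\min_{\mathbf v\in V,\ |\mathbf v|=1}\|\mathbf v\|_{\mathcal A}^2,\qquad \bar\sigma(\mathcal A)=\max_{\mathbf a\in\operatorname{conv}\mathcal A}\sigma(\{\mathbf a\}).$$

Clearly $\bar\sigma\le\sigma$. We write $\sigma_p$ and $\bar\sigma_p$ when the norm is

$$|\mathbf v|_p=\max\{\mathbf v\cdot\boldsymbol\theta:\|X\boldsymbol\theta\|_p\le1\},\qquad p\in\{2,\infty\}.$$

For $p=2$ these correspond to the spectral constants of Gower et al. (2021).

If $\mathbf q\in U$ then $|X^{\mathsf T}\mathbf q|_2=\|\mathbf q\|_2$. By admissibility, the quadratic form $\mathbf q\mapsto\|X^{\mathsf T}\mathbf q\|_{\{\mathbf a\}}^2$ has trace at most 2. Hence

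$$\sigma_2(\mathcal A)\le2,\qquad\sigma_2(\{\mathbf a\})\le2/\operatorname{rank}X. \tag{3}$$

When the speeds are positive, we measure the distance to the optimum by

$$N(\boldsymbol\theta)=\max\{\mathbf v\cdot\boldsymbol\theta:\ \mathbf v\in V,\ \|\mathbf v\|_{\mathcal A}\le1\},\qquad\text{so that}\quad N(\boldsymbol\theta)\le\|\mathbf u\|_p/\sqrt{\sigma_p}. \tag{4}$$

The following elementary estimates are proved in Appendix A.

**Lemma 1**

*(a) For the exp-loss, $\|\mathbf u\|_\infty-\ln(4m)\le F\le\|\mathbf u\|_\infty$ and $\|\mathbf u\|_2^2\le m(F^2+4F)$.*

*(b) For the log-loss, $F\le\|\mathbf u\|_1$. Moreover $\mathbf u=\mathbf u'+\mathbf u''$, where the summands have disjoint supports, $\|\mathbf u'\|_1\le2F$ and $\|\mathbf u''\|_2^2\le8sF$.*

*(c) For both losses, $\mathbf u\cdot\nabla_{\mathbf u}F\ge(2-F)F$. If $F\le1$ then $\|\mathbf u\|_2^2\le8sF$. If $\|\mathbf u\|_\infty\le1$ then $\nabla^2_{\mathbf u}F\preceq I/s$ and $F\le\|\mathbf u\|_2^2/(2s)$.*

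## 3. Round Complexity

To bound what the search saves, we need lower bounds on its number of rounds for every data matrix. In this section we prove such bounds. For the exp-loss they determine $T_{\mathcal A}$ up to a constant factor.

**Theorem 2** *Assume Eq. (2). For every $X$ and $\mathcal A$, with the convention $1/0=\infty$,*

$$c\Big(\frac\Delta{\sigma_\infty}+\frac{m\ell}{\sigma_2}\Big)\le T_{\mathcal A}\le C\Big(\frac\Delta{\sigma_\infty}+\frac{m\ell}{\sigma_2}\Big)\qquad[\text{exp-loss}],$$

$$c\,\frac{s\ell}{\sigma_2}\le T_{\mathcal A}\le C\,\frac{\Delta+s\ell}{\sigma_2}\qquad[\text{log-loss}].$$

The proof uses three lemmas. The first turns a bound on the distance to the optimum into a bound on the number of rounds.

**Lemma 3** *Let $\alpha,\beta\ge0$, and suppose that $N(\boldsymbol\theta)^2\le\alpha F^2+\beta F$ whenever $f_1<F\le f_0$. Then the algorithm passes from $F\le f_0$ to $F\le f_1$ within $1+2\alpha f_0+2\beta\ln(f_0/f_1)$ rounds.*

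**Proof** We have $\mathbf W_t\in V$ and $G_t=\|\mathbf W_t\|_{\mathcal A}$. Convexity gives $F_t\le\mathbf W_t\cdot\boldsymbol\theta_t\le G_tN(\boldsymbol\theta_t)$. Hence $G_t^2\ge1/(\alpha+\beta/F_t)$ while $F_t>f_1$. The function $\alpha F+\beta\ln F$ is increasing and concave, so by Eq. (1) it falls by at least $1/2$ on each such round. ■

The second lemma limits how far the regressor can travel. Distance arguments of this kind were used for AdaBoost by Mukherjee et al. (2013).

**Lemma 4** *For all $\mathbf v\in V$ and $t,\tau\ge0$, we have $|\mathbf v\cdot(\boldsymbol\theta_t-\boldsymbol\theta_{t+\tau})|\le\|\mathbf v\|_{\mathcal A}\sqrt{2\tau F_t}$.*

**Proof** By Cauchy–Schwarz, round $i$ changes $\mathbf v\cdot\boldsymbol\theta$ by at most $\|\mathbf v\|_{\mathcal A}G_i$. By Eq. (1), $\sum_{i\ge t}G_i^2\le2F_t$. A second application of Cauchy–Schwarz gives the claim. ■

The third lemma shows that a run which starts in the slowest direction stays slow. It uses a discrete form of the monotonicity of Rayleigh quotients along steepest descent (Hynd and Lindgren, 2017).

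**Lemma 5** *Under Eq. (2), $T_{\mathcal A}\ge c\,s\ell/\sigma_2$ for both losses.*

**Proof** Let $\mathbf v$ attain the minimum defining $\sigma=\sigma_2$. Choose the targets so that $\mathbf v\cdot\boldsymbol\theta_0=\|\mathbf u_0\|_2$ and $\|\mathbf u_0\|_2^2=2s\sqrt\delta$. Since $8s\sqrt\delta\le1$, Lemma 1(c) gives $F_0\le\sqrt\delta$. It also shows that the convex set $\{F\le\sqrt\delta\}$, which contains the run, lies in the cube $\|\mathbf u\|_\infty\le1$.

If $\sigma=0$, then $\mathbf v\cdot\boldsymbol\theta_t$ is constant by Lemma 4. Hence $\|\mathbf u_t\|_2\ge\|\mathbf u_0\|_2$ and $F_t\ge\sqrt\delta/4>\delta$ for all $t$, so $T_{\mathcal A}=\infty$. Otherwise put $N_t=N(\boldsymbol\theta_t)$ and $\nu_t=\sigma N_t^2/(8s)$. Eq. (4) holds with equality at $t=0$, and so

$$\nu_t\le F_t,\qquad\nu_0=\sqrt\delta/4\ge F_0/4 .$$

We claim that if $s\ge4$ then, with $C_1=4e^{30}$,

$$F_t\le C_1\nu_t\qquad\text{whenever }F_t\ge\delta. \tag{5}$$

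Admissibility and Cauchy–Schwarz give $\|\mathbf u_{t+1}-\mathbf u_t\|_2^2\le2G_t^2$. The Hessian bound in Lemma 1(c) therefore yields $F_{t+1}\le F_t-(1-1/s)G_t^2$. The same lemma gives

$$G_tN_t\ge\mathbf W_t\cdot\boldsymbol\theta_t\ge(2-\sqrt\delta)F_t .$$

Set $x=G_t/N_t$ and $\beta=(1-1/s)(2-\sqrt\delta)$, so that $1<\beta<2$ and $2-\beta\le3/s$. Then

$$F_{t+1}\le(1-\beta x)F_t,\qquad N_{t+1}\ge N_t-G_t=(1-x)N_t .$$

The first inequality forces $x<1$, and Bernoulli's inequality gives $1-\beta x\le(1-x)^\beta$. Thus $F_t/N_t^\beta$ is non-increasing, which implies $\nu_t/\nu_0\ge(F_t/F_0)^{2/\beta}$. When $F_t\ge\delta$ we obtain

$$F_t/\nu_t\le4(F_0/F_t)^{2/\beta-1}\le4e^{3\ell/(2s)}\le C_1,$$

which proves the claim. At $t=0$, Eq. (5) holds for every $s$.

Now let $\tau=\lfloor s/(C_1\sigma)\rfloor$. If $F_t\le C_1\nu_t$, then Lemma 4 gives $N_{t+\tau}\ge N_t-\sqrt{2\tau F_t}\ge N_t/2$. For $s\ge4$, induction and $\ell\ge10$ give

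$$F_{i\tau}\ge\nu_{i\tau}\ge4^{-i-1}\sqrt\delta>\delta\qquad(0\le i\le\ell/5).$$

This proves the lemma when $s\ge4$ and $\tau\ge1$. In the remaining cases Eq. (3) shows that $s$, and hence $\ell$, is bounded by an absolute constant. The step $i=1$ uses Eq. (5) only at $t=0$, and it gives $T_{\mathcal A}\ge\tau+1>s/(C_1\sigma)$, which suffices. ■

**Proof of Theorem 2:** Lemma 5 gives the lower bounds involving $\sigma_2$ and settles the case of zero speed. For the remaining lower bound, let $\mathbf v$ attain $\sigma_\infty$, and choose the targets so that $\mathbf v\cdot\boldsymbol\theta_0=\|\mathbf u_0\|_\infty=\Delta$. Then $F_0\le\Delta$. Once $F_T\le\delta$, we have $\mathbf v\cdot\boldsymbol\theta_T\le\|\mathbf u_T\|_\infty\le\sqrt{8s\delta}\le1/2$. Lemma 4 gives $\Delta/2\le\sqrt{2\sigma_\infty T\Delta}$, so $T\ge\Delta/(8\sigma_\infty)$.

For the upper bounds we combine Lemma 3 with Eq. (4) and Lemma 1. For the exp-loss, $N^2\le4F^2/\sigma_\infty$ while $F\ge\ln(4m)$, so this phase lasts at most $1+8\Delta/\sigma_\infty$ rounds. Afterwards we use $N^2\le m(F^2+4F)/\sigma_2$, which gives at most $1+Cm\ell/\sigma_2$ further rounds.

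For the log-loss, $N^2\le(4F^2+8sF)/\sigma_2$. Hence $T_{\mathcal A}\le1+(8\Delta+16s\ln(\Delta/\delta))/\sigma_2$, and $s\ln\Delta\le\Delta+s\ln s\le\Delta+s\ell$. In both cases the additive constants are absorbed by Eq. (3). ■

## 4. Selected versus Fixed Templates

We now state the main result. Its hypothesis of positive speed holds whenever every coordinate is updated by some template.

**Theorem 6** *For every $X$ and every $\mathcal A$ of positive speed, there is a template $\mathbf a\in\operatorname{conv}\mathcal A$, depending only on $X$ and $\mathcal A$, such that whenever Eq. (2) holds,*

$$T_{\mathbf a}\le C\,\ln(k+2)\,\ln(k'+2)\;T_{\mathcal A}\qquad[\text{exp-loss}],$$

$$T_{\mathbf a}\le C\,\ln(k+2)\Big(1+\frac{\Delta}{\cosh^2(\varepsilon/2)\,\ln(1/\delta)}\Big)T_{\mathcal A}\qquad[\text{log-loss}].$$

The proof rests on two inequalities of Grothendieck type. For a standard normal variable $\zeta$, let $p(t)=\Pr(|\zeta|>t)$ and define

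$$\Gamma_k=\inf\Big\{\frac{t^2}{(1-(2k+1)p(t))^2}\ :\ t>0,\ (2k+1)p(t)<1\Big\}.$$

Letting $t\to0$ gives the classical value $\Gamma_0=\pi/2$. For large $k$, the choice $t^2=2\ln k+\ln\ln k$ and the bound $p(t)\le e^{-t^2/2}/t$ give

$$\Gamma_k\le2\ln k+\ln\ln k+O(1).$$

Call a random vector *normalized* if each of its coordinates has second moment at most 1.

**Lemma 7** *Let $V\subseteq\mathbb R^n$ have codimension at most $k$. Let $Q\succeq0$ satisfy $\mathbf v^{\mathsf T}Q\mathbf v\le P$ on $V\cap[-1,1]^n$. Then $\mathbb E\,\boldsymbol\xi^{\mathsf T}Q\boldsymbol\xi\le\Gamma_kP$ for every normalized $\boldsymbol\xi$ with values in $V$.*

**Lemma 8** *Let $V\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ have codimensions at most $k$ and $k'$. Let $\Phi$ be a bilinear form on $V\times U$ with $\Phi(\mathbf v,\mathbf u)\le P\|\mathbf v\|_\infty\|\mathbf u\|_\infty$. Then for all jointly distributed normalized $\boldsymbol\xi\in V$ and $\boldsymbol\xi'\in U$,*

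$$\mathbb E\,\Phi(\boldsymbol\xi,\boldsymbol\xi')\le CP\sqrt{\ln(k+2)\ln(k'+2)}.$$

For $k=k'=0$ these are due to Grothendieck (1953). Kislyakov (1976) and Pisier (1978) extended his theorem to subspaces with a reflexive annihilator, and logarithmic bounds can probably also be extracted from the lifting arguments in Pisier (1986). Appendix A gives direct proofs. In Lemma 7 they yield the sharp leading constant, as Section 6 shows.

**Proof of Theorem 6:** Fix a norm on $V$. Apply the minimax theorem to $\operatorname{conv}\mathcal A$ and the convex hull of $\{(v_j^2)_j:\mathbf v\in V,\ |\mathbf v|=1\}$. It yields a finitely supported random $\boldsymbol\xi\in V$ with $|\boldsymbol\xi|=1$ such that

$$\max_{\mathbf a\in\mathcal A}\sum_ja_jb_j^2=\bar\sigma,\qquad\text{where } b_j=(\mathbb E\,\xi_j^2)^{1/2}.$$

Every $\mathbf v\in V$ with $|v_j|\le b_j$ for all $j$ has $\|\mathbf v\|^2_{\mathcal A}\le\bar\sigma$, and therefore

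$$|\mathbf v|^2\le\bar\sigma/\sigma. \tag{6}$$

Restrict $V$ to the vectors that vanish wherever $b_j=0$, delete those coordinates, and divide each remaining coordinate by $b_j$. The resulting subspace has codimension at most $k$. The box becomes the unit cube, and $\boldsymbol\xi$ becomes normalized.

If the norm is Euclidean, apply Lemma 7 to the form $|\mathbf v|^2$. By Eq. (6) we get $1\le\Gamma_k\bar\sigma/\sigma$. Thus, for every compact family in $\mathbb R^n_+$,

$$\sigma\le\Gamma_k\,\bar\sigma\qquad\text{for every Euclidean norm on }V. \tag{7}$$

If the norm is $|\cdot|_\infty$, let $\Phi(\mathbf v,X\boldsymbol\theta)=\mathbf v\cdot\boldsymbol\theta$, which is well defined on $V\times U$. For each value of $\boldsymbol\xi$, choose $\boldsymbol\xi'\in U$ with $\|\boldsymbol\xi'\|_\infty\le1$ and $\Phi(\boldsymbol\xi,\boldsymbol\xi')=1$. By Eq. (6), Lemma 8 applies with $P=\sqrt{\bar\sigma/\sigma}$, and it gives

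$$\sigma_\infty\le C\ln(k+2)\ln(k'+2)\,\bar\sigma_\infty. \tag{8}$$

Finally, let $\mathbf a$ be the average of two templates attaining $\bar\sigma_2$ and $\bar\sigma_\infty$. Then $\sigma_p(\{\mathbf a\})\ge\bar\sigma_p/2$ for both values of $p$. Apply the upper bounds of Theorem 2 to $\{\mathbf a\}$ and the lower bounds to $\mathcal A$, and compare them using Eqs. (7) and (8). ■

## 5. Tightness

In this section we show that the sequential family attains both bounds of Theorem 6, even against all admissible fixed templates.

**Theorem 9** *Let $r\ge1$ be an integer, let $\mathcal A$ be the sequential family, and assume Eq. (2).*

*(a) For every integer $B\ge1$ there is a matrix with $m=2r2^B$ and $n\le B3^r$ such that, for the exp-loss and $\Delta\ge m\ell$, every admissible $\mathbf a$ has $T_{\mathbf a}\ge c\,rB\,T_{\mathcal A}$.*

*(b) For the log-loss, let $\Delta\le1/\delta$ and $B=\lceil\Delta/(s\ell)\rceil$. There is a matrix with $m=rB$ and $k\le B3^r$, and with $k=0$ if $r=1$, such that every admissible $\mathbf a$ has $T_{\mathbf a}\ge c\,rB\,T_{\mathcal A}$.*

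In part (a), $\ln(k+2)\ln(k'+2)=O(rB)$ whenever $r\le2^B$ and $B\le2^r$. In part (b), $B$ has the order of $1+\Delta/(s\ell)$, and $\ln(k+2)=O(r)$ whenever $r=1$ or $r\ge\ln B$. Thus both parts match Theorem 6.

**Proof** Choose unit vectors $\mathbf d_1,\ldots,\mathbf d_J\in\mathbb R^r$, with $J\le3^r$, such that $\max_j|\mathbf d_j\cdot\mathbf w|\ge\|\mathbf w\|_2/2$ for all $\mathbf w$. A maximal 1-separated subset of the sphere will do. For $r=1$ take $J=1$.

(a) By a theorem of Kashin (1977), there are an absolute constant $c_0>0$ and vectors $\mathbf f_1,\ldots,\mathbf f_{2r}\in\mathbb R^r$ such that for all $\mathbf w$,

$$\frac1{2r}\sum_l(\mathbf f_l\cdot\mathbf w)^2=\|\mathbf w\|_2^2,\qquad\frac1{2r}\sum_l|\mathbf f_l\cdot\mathbf w|\ge c_0\|\mathbf w\|_2 .$$

Index the rows by $(\boldsymbol\eta,l)$ with $\boldsymbol\eta\in\{\pm1\}^B$, and the columns by $(b,j)$ with $b\le B$. Let the corresponding entry of $X$ be $\eta_b\,\mathbf f_l\cdot\mathbf d_j$. Every column has squared norm $m$.

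The space $V$ consists of the vectors $v_{b,j}=\mathbf d_j\cdot\mathbf w_b$ with $\mathbf w_1,\ldots,\mathbf w_B\in\mathbb R^r$ arbitrary. Writing $\boldsymbol\phi_b=\sum_j\theta_{b,j}\mathbf d_j$, we have

$$\mathbf v\cdot\boldsymbol\theta=\sum_b\mathbf w_b\cdot\boldsymbol\phi_b,\qquad\|X\boldsymbol\theta\|_\infty=\max_l\sum_b|\mathbf f_l\cdot\boldsymbol\phi_b|\ge c_0\sum_b\|\boldsymbol\phi_b\|_2 .$$

Hence $|\mathbf v|_\infty\le\max_b\|\mathbf w_b\|_2/c_0\le2\|\mathbf v\|_\infty/c_0$. Since $\|\mathbf v\|_{\mathcal A}^2=2\|\mathbf v\|_\infty^2/m$, we get $\sigma_\infty(\mathcal A)\ge c_0^2/(2m)$.

Now let $\mathbf a$ be admissible. Some block $b$ has $\sum_ja_{b,j}\le2/(mB)$, and this sum is the trace of the form $\sum_ja_{b,j}(\mathbf d_j\cdot\mathbf w)^2$. The form is therefore at most $4\|\mathbf w\|_2^2/(mBr)$ on a subspace $E$ of dimension at least $r/2$.

Let $\mathbf w$ be a vertex of the polytope $\{\mathbf w\in E:\max_l|\mathbf f_l\cdot\mathbf w|\le1\}$. At least $r/2$ indices satisfy $|\mathbf f_l\cdot\mathbf w|=1$, so $\|\mathbf w\|_2^2\ge1/4$. Take $\mathbf w_b=\boldsymbol\phi_b=\mathbf w$ and set the other blocks to zero. Then $\|X\boldsymbol\theta\|_\infty\le1$, so $|\mathbf v|_\infty\ge\|\mathbf w\|_2^2$, and

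$$\sigma_\infty(\{\mathbf a\})\le\frac{4}{mBr\|\mathbf w\|_2^2}\le\frac{16}{mBr}.$$

Since $\sigma_2\ge\sigma_\infty$ and $\Delta\ge m\ell$, Theorem 2 gives $T_{\mathcal A}\le Cm\Delta$ and $T_{\mathbf a}\ge c\,mBr\Delta$.

(b) Let $X$ be block diagonal with $B$ copies of $[\mathbf d_1\cdots\mathbf d_J]$. Its rank is $m=rB$. For $\mathbf q\in\mathbb R^m$ with blocks $\mathbf q_b$, we have $\|X^{\mathsf T}\mathbf q\|_{\mathcal A}^2\ge\max_b\|\mathbf q_b\|_2^2/2$. With Lemma 1(b), this gives

$$N(\boldsymbol\theta)\le\sqrt2\sum_b\|\mathbf u_b\|_2\le\sqrt2\,\big(2F+\sqrt{8BsF}\big).$$

By Lemma 3, $T_{\mathcal A}\le1+32\Delta+64Bs\ln(\Delta/\delta)\le CBs\ell$.

For any admissible $\mathbf a$, some row satisfies $\sum_ja_jx_{i,j}^2\le2/m$. Take $\mathbf y=\Delta\mathbf 1_i$, so that $F_0\le\Delta$. The discrepancy $u_i=\mathbf x_i\cdot\boldsymbol\theta$ must fall from $\Delta$ to at most $1/2$, and Lemma 4 gives $T_{\mathbf a}\ge m\Delta/16$. Lemma 5 and Eq. (3) also give $T_{\mathbf a}\ge c\,ms\ell$. Together these yield $T_{\mathbf a}\ge c\,mBs\ell$. ■

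## 6. Noise, Regularization and the Log-additive Update

Near the optimum, the comparison extends to the other batch regression algorithms of Dekel et al. (2005), and its leading constant can be found exactly. In this section the targets are arbitrary. Regularizing pseudo-examples, if present, count as rows of $X$, which makes $k=0$.

We allow the additive update with the log-loss or exp-loss, and the *log-additive* update with either loss or their combination. The latter adds $\frac{a_j}2\ln(W_j^+/W_j^-)$ to $\lambda_j$. Here $W_j^\pm$ are positive smooth functions of $X\boldsymbol\lambda$, and $W_j^+-W_j^-$ is the negative partial derivative of the loss. Templates obey the linear constraints under which Dekel et al. prove their progress bounds, and $\mathcal A$ has positive speed.

A *rule* chooses a template in $\operatorname{conv}\mathcal A$ as a function of the current regressor. Let $\mathcal E$ be the loss minus its minimum. The *local rate* $R\in[0,1]$ of the rule is defined by

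$$(1-R)^2=\limsup_{\mathcal E(\boldsymbol\lambda)\to0}\ \mathcal E(\boldsymbol\lambda_{\rm next})/\mathcal E(\boldsymbol\lambda).$$

**Theorem 10** *The local rate of any rule is at most $\Gamma_k$ times that of the best fixed template in $\operatorname{conv}\mathcal A$. The supremum of this ratio over problems with $n-\operatorname{rank}X\le k$ is $2\ln k+O(\ln\ln k)$ as $k\to\infty$.*

**Proof** The loss is coercive in $X\boldsymbol\lambda$ and has positive curvature in each discrepancy. It therefore has a minimizer $\boldsymbol\lambda^\star$, and its Hessian $H$ there has range $V$. Put $\mathbf z=H^{1/2}(\boldsymbol\lambda^\star-\boldsymbol\lambda)$. Then $\mathcal E=\|\mathbf z\|_2^2/2+O(\|\mathbf z\|_2^3)$, and the negative gradient is $H^{1/2}\mathbf z+O(\|\mathbf z\|_2^2)$. Expanding either update gives, uniformly in $\mathbf a$,

$$\mathbf z_{\rm next}=(I-M_{\mathbf a})\mathbf z+O(\|\mathbf z\|_2^2),\qquad M_{\mathbf a}=H^{1/2}\operatorname{diag}(a_jc_j)H^{1/2}.$$

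For the log-additive update, $c_j=1/(W_j^++W_j^-)$. For the additive update, $c_j=1$ with the log-loss and $c_j=1/\sum_i(e^{u_i}+e^{-u_i}+2)$ with the exp-loss. All of these are evaluated at $\boldsymbol\lambda^\star$, with example weights included.

To second order, the progress bounds of Dekel et al. (2005, Theorems 1 and 2) guarantee a decrease of $\mathbf z^{\mathsf T}M_{\mathbf a}\mathbf z/2$. The actual decrease is $\mathbf z^{\mathsf T}M_{\mathbf a}\mathbf z-\|M_{\mathbf a}\mathbf z\|_2^2/2$. Hence $0\preceq M_{\mathbf a}\preceq I$, and the local rate of a fixed template is the least eigenvalue of $M_{\mathbf a}$ on $V$.

Let $\sigma$ and $\bar\sigma$ be the speeds of the family $\{(a_jc_j)_j:\mathbf a\in\mathcal A\}$ for the Euclidean norm given by $|H^{1/2}\mathbf z|=\|\mathbf z\|_2$, $\mathbf z\in V$. The best fixed template has rate $\bar\sigma$. Some unit vector $\mathbf z\in V$ has $\mathbf z^{\mathsf T}M_{\mathbf a}\mathbf z\le\sigma$ for every $\mathbf a$, and so $\|(I-M_{\mathbf a})\mathbf z\|_2\ge1-\sigma$. No rule therefore has rate above $\sigma$, and Eq. (7) gives the upper bound.

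For the lower bound, let $m=\lceil\ln^2k\rceil$ and $\alpha^2=(2\ln k-10\ln\ln k)/m$. Let the columns of $X$ be $k$ independent uniform unit vectors $\mathbf d_j\in\mathbb R^m$. Comparing a spherical cap with its base shows that for a fixed unit vector $\mathbf w$,

$$\Pr(\mathbf d_j\cdot\mathbf w\ge\alpha)\ge(1-\alpha^2)^{m/2}/(2m)\ge c\,(\ln^3k)/k .$$

The sphere has an $m^{-2}$-net of size $\exp(O(\ln^2k\,\ln\ln k))$. By a union bound, for large $k$ some choice of columns has $\max_j\mathbf d_j\cdot\mathbf w\ge\alpha-m^{-2}$ for every unit $\mathbf w$.

Use the sequential additive update with the exp-loss and $\mathbf y=\mathbf 0$. Up to an isometry, its matrices are $\mathbf d_j\mathbf d_j^{\mathsf T}/m$. Every average of them has trace $1/m$, so a fixed template has rate at most $1/m^2$. The search has rate at least $(1-\frac1{2m})(\alpha-m^{-2})^2/m$. The ratio is at least $2\ln k-10\ln\ln k-o(1)$. ■

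## 7. Discussion

The two symmetric losses respond differently to template selection. With the exp-loss, one template chosen from the instances alone matches the search up to two logarithmic factors. The log-loss behaves similarly until the initial loss is exponential in the insensitivity $\varepsilon$, and beyond that the search can save a factor of order $m$. These statements concern worst-case targets. The search may gain more on particular targets, and it also produces sparse regressors, which a fixed template need not do.

The upper limit on $\ell$ in Eq. (2) cannot simply be dropped. For $\varepsilon=0$, $X=I$ and $n\ge2$, the sequential update maps the selected discrepancy $u$ to $u-2\tanh(u/2)$ and so converges cubically. Every fixed template converges at best linearly in the worst case. We do not know whether the limit can be removed for large $s$.

Theorem 6 is proved only for the additive update with realizable targets. Its counterparts for entire runs with noise, or with the log-additive update, remain open.

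## Appendix A. Technical Proofs

**Proof of Lemma 1:** (a) We have $e^F=\frac1m\sum_i\cosh^2(u_i/2)$ and $e^{|u|}/4\le\cosh^2(u/2)\le e^{|u|}$, which gives the first claim. The function $x\mapsto\cosh^2\sqrt x$ is convex. With $x=\|\mathbf u\|_2/(2\sqrt m)$, Jensen's inequality gives

$$F/2\ge\ln\cosh x\ge\sqrt{1+x^2}-1,$$

where the last step integrates $\tanh x\ge x/\sqrt{1+x^2}$. Rearranging gives the second claim.

(b) Since $s\ge1$, we have $\cosh^2(u_i/2)/s\le1+z_i\le\cosh^2(u_i/2)$. Hence $|u_i|-\ln(4s)\le\ln(1+z_i)\le|u_i|$. Let $\mathbf u'$ consist of the coordinates with $|u_i|\ge2\ln(4s)$. Each of these contributes at least $|u_i|/2$ to $F$. For the other coordinates, $z_i\ge u_i^2/(4s)$ and $u_i^2/(4s)\le\ln^2(4s)/s\le16/e^2$. Since $\ln(1+x)\ge x/2$ on $[0,5/2]$, each contributes at least $u_i^2/(8s)$.

(c) The power series of $z_i$ gives $u_iz_i'\ge2z_i$. Thus $\mathbf u\cdot\nabla F\ge2(1-e^{-F})\ge2F-F^2$ for the exp-loss. For the log-loss, apply the same bound to each summand and add. For both losses,

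$$\|\mathbf u\|_2^2/(4s)\le\sum_iz_i\le e^F-1,$$

and $e^F-1\le2F$ when $F\le1$. Finally, $\nabla^2F\preceq\operatorname{diag}(z_i'')$ with $z_i''=\cosh(u_i)/(2s)$, which is at most $1/s$ on the unit cube. Taylor's theorem at zero gives the last claim. ■

The next two proofs use Auerbach's lemma, applied to $V^\perp$ with the $\ell_1$ norm. Together with the Hahn–Banach theorem, it gives a basis $\{\mathbf o^l\}$ of $V^\perp$, of size at most $k$, and vectors $\boldsymbol\psi^l\in\mathbb R^n$ such that

$$\|\mathbf o^l\|_1=\|\boldsymbol\psi^l\|_\infty=1,\qquad\mathbf o^l\cdot\boldsymbol\psi^{l'}=\mathbb 1[l=l'].$$

For a vector $\mathbf g$ and a threshold $t$, write $h_j=\operatorname{sign}(g_j)(|g_j|-t)_+$, so that $\|\mathbf g-\mathbf h\|_\infty\le t$. Truncating Gaussians in this way is a standard route to Grothendieck's inequality (see Vershynin, 2018). The additional work here is to account for the fact that truncation leaves $V$.

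**Proof of Lemma 7:** Let $S$ be the maximum of $\mathbb E\,\boldsymbol\xi^{\mathsf T}Q\boldsymbol\xi$ over normalized $\boldsymbol\xi\in V$. Only second moments matter, so this is a strictly feasible semidefinite program on $V$, and a centered Gaussian $\mathbf g$ attains the maximum. By duality there are $\omega_j\ge0$ with $\sum_j\omega_j=S$ such that the form $\sum_j\omega_jv_j^2-\mathbf v^{\mathsf T}Q\mathbf v$ is non-negative on $V$.

The expectation of this form at $\mathbf g$ is at most zero. Hence $\mathbf g$ lies in its kernel almost surely, and $\mathbb E g_j^2=1$ whenever $\omega_j>0$. With $f_j=\omega_jg_j$, we obtain $\mathbb E\,\mathbf g\cdot\mathbf f=S$ and $\mathbf v\cdot\mathbf f=\mathbf v^{\mathsf T}Q\mathbf g$ for all $\mathbf v\in V$.

Let $\mathbf o\in V^\perp$ be nearest to $\mathbf f$ in $\ell_1$. Then $\|\mathbf o\|_1\le2\|\mathbf f\|_1$. By duality and Cauchy–Schwarz,

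$$\|\mathbf f-\mathbf o\|_1=\max\{\mathbf v\cdot\mathbf f:\mathbf v\in V\cap[-1,1]^n\}\le\sqrt{P\,\mathbf g^{\mathsf T}Q\mathbf g}.$$

Since $\mathbf g\cdot\mathbf o=0$ and $\mathbf o=\sum_l(\boldsymbol\psi^l\cdot\mathbf o)\mathbf o^l$,

$$\begin{aligned}\mathbf g\cdot\mathbf f&=(\mathbf g-\mathbf h)\cdot(\mathbf f-\mathbf o)+\mathbf h\cdot\mathbf f-\mathbf h\cdot\mathbf o\\&\le t\sqrt{P\,\mathbf g^{\mathsf T}Q\mathbf g}+\mathbf h\cdot\mathbf f+2\|\mathbf f\|_1\sum_{l,j}|o^l_j|\,|h_j| .\end{aligned}$$

For all $i$ and $j$, the rearrangement inequality and Gaussian integration by parts give

$$\mathbb E\,|g_i||h_j|\le\mathbb E\,|\zeta|(|\zeta|-t)_+=p(t).$$

Taking expectations yields $S\le t\sqrt{PS}+(2k+1)p(t)S$. Rearranging and optimizing over $t$ gives $S\le\Gamma_kP$. ■

**Proof of Lemma 8:** Let $S$ be the maximum of $\mathbb E\,\Phi(\boldsymbol\xi,\boldsymbol\xi')$ over normalized pairs. It is attained by a centered, jointly Gaussian pair $(\mathbf g,\mathbf g')$. Take $t=2\sqrt{\ln(4k+4)}$. Then

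$$\mathbb E\,h_j^2\le\mathbb E(|\zeta|-t)_+^2\le e^{-t^2/2}=(4k+4)^{-2}.$$

Put $\mathbf z=\sum_l(\mathbf o^l\cdot\mathbf h)\boldsymbol\psi^l$ and $\mathbf w=\mathbf h-\mathbf z$. The vector $\mathbf w$ is orthogonal to every $\mathbf o^l$, so both $\mathbf w$ and $\mathbf v=\mathbf g-\mathbf w$ lie in $V$. By Minkowski's inequality, $(\mathbb E\|\mathbf z\|_\infty^2)^{1/2}\le k/(4k+4)$. Hence $4\mathbf w$ is normalized and $(\mathbb E\|\mathbf v\|_\infty^2)^{1/2}\le t+\frac14$.

Decompose $\mathbf g'=\mathbf v'+\mathbf w'$ inside $U$ in the same way, with $t'=2\sqrt{\ln(4k'+4)}$. By bilinearity,

$$\Phi(\mathbf g,\mathbf g')=\Phi(\mathbf v,\mathbf v')+\Phi(\mathbf w,\mathbf g')+\Phi(\mathbf g,\mathbf w')-\Phi(\mathbf w,\mathbf w').$$

Taking expectations and using the maximality of $S$ gives

$$S\le P\big(t+\tfrac14\big)\big(t'+\tfrac14\big)+\big(\tfrac14+\tfrac14+\tfrac1{16}\big)S .$$

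Thus $S\le\frac{16}7P(t+\frac14)(t'+\frac14)$. ■

## References

M. Collins, R.E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48:253–285, 2002.

O. Dekel, S. Shalev-Shwartz, and Y. Singer. Smooth ε-insensitive regression by loss symmetrization. *Journal of Machine Learning Research*, 6:711–741, 2005.

R.M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM Journal on Matrix Analysis and Applications*, 36(4), 2015.

R.M. Gower, D. Molitor, J. Moorman, and D. Needell. On adaptive sketch-and-project for solving linear systems. *SIAM Journal on Matrix Analysis and Applications*, 42(2), 2021. arXiv:1909.03604.

A. Grothendieck. Résumé de la théorie métrique des produits tensoriels topologiques. *Boletim da Sociedade de Matemática de São Paulo*, 8:1–79, 1953.

R. Hynd and E. Lindgren. Approximation of the least Rayleigh quotient for degree $p$ homogeneous functionals. *Journal of Functional Analysis*, 272, 2017.

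B.S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41:334–351, 1977.

S.V. Kislyakov. On spaces with "small" annihilators. *Zapiski Nauchnykh Seminarov LOMI*, 65, 1976.

I. Mukherjee, C. Rudin, and R.E. Schapire. The rate of convergence of AdaBoost. *Journal of Machine Learning Research*, 14, 2013.

A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86:463–473, 1999.

Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

J. Nutini, M. Schmidt, I.H. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *Proceedings of the 32nd International Conference on Machine Learning*, 2015.

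G. Pisier. Une nouvelle classe d'espaces de Banach vérifiant le théorème de Grothendieck. *Annales de l'Institut Fourier*, 28(1):69–90, 1978.

G. Pisier. *Factorization of Linear Operators and Geometry of Banach Spaces*. American Mathematical Society, 1986.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
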